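\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ua}{\mathord{\uparrow}}
\newcommand{\da}{\mathord{\downarrow}}
\newcommand{\set}[2]{\{#1\mid#2\}}
\newcommand{\kr}[1]{\lceil #1\rceil}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cp}{cap}

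\begin{document}

\begin{frontmatter}

\title{Dimension of Bounded Complete Domains in Formal Concept Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Guo and Li represent continuous domains by formal contexts in which a kernel operator discards attributes from selected formal concepts. This paper asks how close to the identity that operator can be. The supremum of the numbers of attributes discarded from a selected concept is called the defect. Every continuous domain has a representation of defect at most one. However, under the consistency condition used for bounded complete domains, the defect is at least the covering dimension of the Lawson topology. This bound is attained for every bounded complete domain which is Lawson locally connected and has weight less than the continuum. Neither hypothesis can be dropped. Whenever $1\le k\le n\le\infty$, some countably based continuous lattice has dimension $k$ and least consistent defect $n$. There is also a locally connected example of weight continuum and dimension two whose consistent representations all have defect at least three.
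\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) describes a complete lattice by a relation between objects and attributes~\cite{ganter99}. Domain theory studies ordered sets whose elements are limits of finite pieces of information~\cite{gierz03}. Zhang and Shen~\cite{zhang06} connected the two subjects by obtaining algebraic lattices from formal contexts, and Huang, Li and Guo~\cite{huang14} obtained all algebraic domains by selecting certain finite sets of attributes.

To reach continuous domains, Wang, Guo and Li~\cite{wang19} added a kernel operator, which discards some attributes from the formal concept generated by a selected set. The same step occurs in logic. In Scott's information systems~\cite{scott82} a consistent set entails each of its members, whereas Hoofman's continuous information systems~\cite{hoofman93} give up this reflexivity. Related representations are now available for many classes of domains; see, for example, \cite{spreen16,wang26,wu22}.

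These results say that something must be discarded in order to leave the algebraic case, but they do not say how much. The canonical context of~\cite{wang19} for the square $[0,1]^2$ with its rational basis discards infinitely many attributes from a single concept. The purpose of this paper is to find how far this can be reduced. We call the supremum of the numbers of discarded attributes the \emph{defect} of a representation. If the selection is unrestricted, defect one is always enough. The construction also shows that condition (SS1) of~\cite{wang19} represents exactly the continuous semilattices, a class whose representation was left open there.

The answer changes under the consistency condition (BC) of~\cite{wang19}, which asks that every nonempty finite subset of a continuous concept be selected. Our main theorem states that if a bounded complete domain has covering dimension at least $n\ge1$ in its Lawson topology, then every consistent representation has a selected set of $n$ attributes \emph{all} of which are discarded. We prove that the least consistent defect equals the dimension when the domain is Lawson locally connected and has weight less than the continuum. We then determine all pairs of dimension and least consistent defect for countably based continuous lattices, and show that the restriction on the weight is sharp.

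The closest earlier results known to us are the following. The zero-dimensional case is the classical correspondence between algebraic lattices and compact zero-dimensional semilattices~\cite{hms74}. Tsuiki characterized the dimension of a separable metric space by the number of undefined entries needed to code its points by sequences~\cite{tsuiki01}, and related dimension to chains of limit elements in algebraic domains~\cite{tsuiki04}. Our theorem is in the same spirit. His codes need only respect the topology, while a context must also reproduce the order, and our examples show that this can cost arbitrarily more. For the upper bound we use homomorphisms onto cubes, in line with the dimensional capacity of Hofmann, Mislove and Stralka~\cite{hms75}, together with Lawson's theorem that homomorphisms do not raise the dimension of a compact locally connected semilattice~\cite{lawson72}.

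Section~2 collects the background. Section~3 introduces the defect and proves the lower bound. Section~4 contains the matching upper bound and the examples, and Section~5 lists some remaining questions.

\section{Preliminaries}

We write $\I=[0,1]$ and $\cc=2^{\aleph_0}$. The notation $M\sqsubseteq X$ means that $M$ is a finite subset of $X$. Dimensions and defects take values in $\mathbb{N}\cup\{\infty\}$, except that $\dim\emptyset=-1$.

\subsection{Domain theory}

Our terminology follows~\cite{gierz03}. The way-below relation is denoted by $\ll$, and a semilattice is a poset with binary meets. A \emph{bounded complete domain} is a nonempty continuous domain in which every nonempty subset has an infimum. The \emph{weight} of a continuous domain is the least cardinality of a basis. For an infinite domain, it equals the weight of the Scott topology and that of the Lawson topology.

\emph{Topological terms without the prefix ``Scott'' refer to the Lawson topology.} A \emph{homomorphism} is a continuous map preserving binary meets. The following facts are standard; see~\cite[Chapters III and VI]{gierz03} and~\cite{hms74}.

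\begin{proposition}\label{p:lawson}
\begin{enumerate}[(1)]
\item A bounded complete domain is a compact Hausdorff topological semilattice. The sets $\ua x$ are closed, and the Scott-open sets are the open upper sets.
\item A nonempty compact Hausdorff topological semilattice in which every point has a neighbourhood base of subsemilattices is a bounded complete domain, and its topology is the Lawson topology.
\item A nonempty closed subsemilattice of a bounded complete domain is a bounded complete domain. It inherits nonempty infima, directed suprema, and the Scott and Lawson topologies.
\item A map between bounded complete domains is a homomorphism if and only if it preserves nonempty infima and directed suprema.
\item A bounded complete domain is algebraic if and only if it is totally disconnected, that is, zero-dimensional.
\end{enumerate}
\end{proposition}

\subsection{Formal concept analysis}

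A \emph{formal context} $(P_o,P_a,\vDash)$ consists of a set of objects, a set of attributes and a relation between them. For $B\subseteq P_a$, the formal concept $\alpha\omega(B)$ consists of the attributes shared by all objects which have every attribute in $B$. The remaining definitions of this subsection come from~\cite{wang19}.

A \emph{kernel attribute operator} is a map $\tau$ on the powerset of $P_a$ such that $\kr{B}=\tau(\alpha\omega(B))$ is monotone in $B$, is contained in $\alpha\omega(B)$, and is fixed by $\tau$. Every interior operator is an example.

\begin{definition}
An \emph{attribute continuous formal context} $\PP$ is a formal context with a kernel attribute operator and a nonempty family $\cF$ of nonempty finite subsets of $P_a$, called the \emph{selection}, such that
\begin{description}
\item[(CA1)] if $F\in\cF$ and $M\sqsubseteq\kr F$, then $M\subseteq\kr G$ and $G\subseteq\kr F$ for some $G\in\cF$.
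\end{description}
A set $Q\subseteq P_a$ is a \emph{continuous formal concept} if
\begin{description}
\item[(CA2)] for every $M\sqsubseteq Q$ there is $F\in\cF$ with $M\subseteq\kr F\subseteq Q$.
\end{description}
The continuous formal concepts, ordered by inclusion, form a poset $\mathfrak{B}(\PP)$. We call $\PP$ a \emph{representation} of $D$ if $\mathfrak{B}(\PP)\cong D$.
\end{definition}

\begin{proposition}[{\cite[Section 3.2]{wang19}}]\label{p:wgl}
The poset $\mathfrak{B}(\PP)$ is a continuous domain in which directed suprema are unions. For $F\in\cF$, the set $\kr F$ belongs to $\mathfrak{B}(\PP)$, and it is compact if $F\subseteq\kr F$. Every $Q\in\mathfrak{B}(\PP)$ is the union of the directed family $\set{\kr F}{F\in\cF,\ F\subseteq Q}$.
\end{proposition}

We need three further conditions. In them, $F,G,F_i,G_i$ range over $\cF$.
\begin{description}
\item[(BC)] If $\emptyset\ne X\sqsubseteq\kr F$, then $X\in\cF$.
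\item[(SS1)] If $M\sqsubseteq\kr{F_1}\cap\kr{F_2}$, then $F\subseteq\kr{F_1}\cap\kr{F_2}$ and $M\subseteq\kr F$ for some $F$.
\item[(SS2)] If $G_1\subseteq\kr{F_1}$ and $G_2\subseteq\kr{F_2}$, then $\kr{G_1}\cap\kr{G_2}\subseteq\kr G$ and $G\subseteq\kr F\subseteq\kr{F_1}\cap\kr{F_2}$ for some $F,G$.
\end{description}
A context satisfying (BC) is called \emph{consistent}. Conditions (SS1) and (SS2) are used together in~\cite{wang19} for \emph{stably continuous semilattices}, that is, continuous semilattices in which $x\ll y,z$ implies $x\ll y\wedge z$.

\subsection{Dimension theory}

Let $\dim X$ denote the covering dimension of a compact Hausdorff space $X$. A \emph{partition} between disjoint closed sets $A$ and $B$ is a closed set whose complement is the union of two disjoint open sets containing $A$ and $B$, respectively. We use four facts from~\cite[Chapter 3]{engelking78}.
\begin{description}
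\item[(D1)] Passing to a closed subspace does not raise dimension. If $X$ is a countable union of closed sets of dimension at most $k$, then $\dim X\le k$.
\item[(D2)] If $k\ge0$ and any two disjoint closed subsets of $X$ have a partition of dimension at most $k-1$, then $\dim X\le k$.
\item[(D3)] If $\dim X<k$ and $(A_i,B_i)$, $1\le i\le k$, are pairs of disjoint closed sets, then there is a continuous $f:X\to\mathbb{R}^k\setminus\{0\}$ with $f_i=-1$ on $A_i$ and $f_i=1$ on $B_i$.
\item[(D4)] An inverse limit of compact Hausdorff spaces of dimension at most $k$ has dimension at most $k$.
\end{description}

A \emph{continuum} is a nonempty compact connected Hausdorff space. The next lemma is well known. We give a proof because our continua need not be metrizable.

\begin{lemma}\label{l:faces}
Let $K_1,\dots,K_k$ be continua, let $p_i,q_i\in K_i$, and let $g:\prod_iK_i\to X$ be continuous. If for each $i$ the faces $\{x_i=p_i\}$ and $\{x_i=q_i\}$ have disjoint images under $g$, then $\dim X\ge k$.
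\end{lemma}
\begin{proof}
Suppose that $\dim X<k$, and apply (D3) to the images of the faces to obtain $f$. Embed $K_i$ in a Tychonoff cube $T_i$. By Tietze's theorem, $f\circ g$ extends to a continuous $h:\prod_iT_i\to\mathbb{R}^k$ with $h_i(x)=-1$ whenever $x_i=p_i$ and $h_i(x)=1$ whenever $x_i=q_i$. By compactness, $h$ has no zero on some product of open sets $O_i\supseteq K_i$. Since $T_i$ is locally path connected and $K_i$ is connected, there is a path from $p_i$ to $q_i$ in $O_i$. Composing $h$ with the product of these paths gives a map $\I^k\to\mathbb{R}^k$ which contradicts the Poincar\'e--Miranda theorem.
\end{proof}

\section{The defect of a representation}

This section measures the distance of a kernel operator from the identity and bounds it from below.

\subsection{Representations of defect one}

\begin{definition}
The \emph{defect} of an attribute continuous formal context $\PP$ is
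\[
\df(\PP)=\sup_{F\in\cF}\bigl|\alpha\omega(F)\setminus\kr F\bigr|,
\]
where every infinite value is recorded as $\infty$.
\end{definition}

By Proposition~\ref{p:wgl}, a context of defect zero represents an algebraic domain. All our upper bounds come from the following construction.

\begin{lemma}\label{l:build}
Let $(U_a)_{a\in A}$ be a family of Scott-open subsets of a nonempty continuous domain $D$, and put $\chi(x)=\set{a\in A}{x\in U_a}$. Let $\cF$ be a family of nonempty finite subsets of $A$, and let $\mu:\cF\to D$ satisfy the following conditions.
\begin{description}
\item[(E1)] For each $x\in D$, the set $\set{\mu(F)}{F\in\cF,\ F\subseteq\chi(x)}$ is directed and has supremum $x$.
\item[(E2)] If $F,G\in\cF$ and $G\subseteq F\cup\chi(\mu(F))$, then $\mu(G)\le\mu(F)$.
\end{description}
Then there is an attribute continuous formal context $\PP$ with attribute set $A$ and selection $\cF$ such that $\chi:D\to\mathfrak{B}(\PP)$ is an isomorphism and, for $F\in\cF$,
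\begin{equation}\label{e:build}
\kr F=\chi(\mu(F)),\qquad \alpha\omega(F)=F\cup\kr F.
\end{equation}
\end{lemma}
\begin{proof}
The map $\chi$ is monotone and sends directed suprema to unions. By (E1), it also reflects the order.

Write $F^+=F\cup\chi(\mu(F))$. Take $\cF$ as the set of objects, with $F\vDash a$ if and only if $a\in F^+$. For $F,G\in\cF$, condition (E2) shows that $F\subseteq G^+$ implies $F^+\subseteq G^+$. Hence $\alpha\omega(F)=F^+$. Define an interior operator by
\[
\tau(X)=\bigcup\set{\chi(x)}{x\in D,\ \chi(x)\subseteq X}.
\]
If $\chi(x)\subseteq F^+$, then $x\le\mu(F)$ by (E1) and (E2). Thus $\tau(F^+)=\chi(\mu(F))$, which proves~\eqref{e:build}.

If $M\sqsubseteq\chi(x)$, then (E1) gives $G\in\cF$ with $G\subseteq\chi(x)$ and $M\subseteq\kr G\subseteq\chi(x)$. So (CA1) holds and each $\chi(x)$ is a continuous formal concept. Conversely, every continuous formal concept is a directed union of sets $\chi(\mu(F))$. The corresponding elements $\mu(F)$ are directed, and the concept is the image under $\chi$ of their supremum.
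\end{proof}

\begin{theorem}\label{t:one}
Every nonempty continuous domain $D$ has a representation of defect at most one. It can be chosen to satisfy {\rm(SS1)} if $D$ is a semilattice, and both {\rm(SS1)} and {\rm(SS2)} if $D$ is a stably continuous semilattice.
\end{theorem}
\begin{proof}
Let $A$ consist of all pairs $a=(b,U)$, where $b\in D$ and $U\subseteq\ua b$ is a Scott-open filter. Put $U_a=U$, let $\cF$ consist of the singletons, and set $\mu(\{a\})=b$.

If $(b,U)\in\chi(x)$, then $b\ll x$. Conversely, if $b\ll x$, interpolation gives $x_0=x,x_1,x_2,\dots$ with $b\ll x_{i+1}\ll x_i$, and then $(b,\bigcup_i\ua x_i)\in\chi(x)$. So the set in (E1) is $\set{b}{b\ll x}$, and both (E1) and (E2) follow. By~\eqref{e:build}, the resulting representation has defect at most one.

If $D$ is a semilattice, then $\chi(x)\cap\chi(y)=\chi(x\wedge y)$, since each $U_a$ is a filter. Hence $\kr{F_1}\cap\kr{F_2}$ is a continuous formal concept, and Proposition~\ref{p:wgl} gives (SS1).

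Suppose also that $D$ is stably continuous and $G_i\subseteq\kr{F_i}$ for $i=1,2$. Then $b=\mu(G_1)\wedge\mu(G_2)$ is way below $x=\mu(F_1)\wedge\mu(F_2)$. Choose $G=\{(b,U)\}\subseteq\chi(x)$, and use (CA2) to find $F$ with $G\subseteq\kr F\subseteq\chi(x)$. These sets witness (SS2).
\end{proof}

\begin{corollary}
A nonempty poset is a continuous semilattice if and only if it has a representation satisfying {\rm(SS1)}.
\end{corollary}
\begin{proof}
Under (SS1), the intersection of two continuous formal concepts satisfies (CA2), as observed in~\cite[Section 3.3]{wang19}. The converse is Theorem~\ref{t:one}.
\end{proof}

\subsection{Consistent representations}

The preceding construction selects only singletons, so it does not in general satisfy (BC). In this subsection, we express the least defect under (BC) in terms of the Scott topology. From now on, $D$ denotes a bounded complete domain.

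\begin{definition}
The \emph{consistent defect} $\delta(D)$ is the least defect of a consistent representation of $D$.
\end{definition}

For a finite family $\cV$ of Scott-open sets with nonempty intersection, let $m(\cV)$ be the infimum of the set $\bigcap\cV$. By convention, $\bigcap\emptyset=D$.

\begin{definition}
A finite family $\cV$ of Scott-open sets is \emph{critical} if $\bigcap\cV\neq\emptyset$ and $m(\cV)\notin\bigcup\cV$. A \emph{Scott subbase} is a subbase $\cU$ of the Scott topology. Its \emph{order} $\ord\cU$ is the supremum of the sizes of its critical subfamilies.
\end{definition}

Since Scott-open sets are upper sets, $\cV$ is critical as soon as some $x\ge m(\cV)$ lies outside $\bigcup\cV$. In particular, subfamilies of critical families are critical.

\begin{proposition}\label{p:subbase}
\begin{enumerate}[(1)]
\item For every consistent representation $\PP$ of $D$ there is a Scott subbase $\cU$ with the following property: for each integer $n$ with $1\le n\le\ord\cU$, some $F\in\cF$ satisfies $|F|=n$ and $F\cap\kr F=\emptyset$.
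\item For every Scott subbase $\cU$ there is a consistent representation of $D$ of defect at most $\ord\cU$.
\end{enumerate}
Consequently, $\delta(D)$ is the least order of a Scott subbase of $D$.
\end{proposition}
\begin{proof}
(1) Identify $D$ with $\mathfrak{B}(\PP)$, and let $\cU$ consist of the Scott-open sets $U_a=\set{Q\in D}{a\in Q}$, $a\in P_a$. If $Q$ lies in a Scott-open set $O$, Proposition~\ref{p:wgl} gives $F\in\cF$ with $F\subseteq Q$ and $\kr F\in O$. By the same proposition,
\[
Q\in\bigcap_{a\in F}U_a\subseteq\ua\kr F\subseteq O.
\]
So $\cU$ is a Scott subbase.

Let $\cV=\{U_{a_1},\dots,U_{a_n}\}$ be critical of size $n$, and put $F=\{a_1,\dots,a_n\}$. Since $\bigcap\cV\ne\emptyset$, the set $F$ is contained in a continuous formal concept. By (CA2) and (BC), we have $F\in\cF$. Thus $\kr F$ is an element of $D$ and a lower bound of $\bigcap\cV$. It follows that $\kr F\le m(\cV)$, so $\kr F\notin U_{a_i}$ for every $i$. This says that $F\cap\kr F=\emptyset$.

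(2) We may assume that $D\in\cU$, as $D$ belongs to no critical family. Apply Lemma~\ref{l:build} to $\cU$, indexed by itself. Let $\cF$ consist of the nonempty finite subfamilies with nonempty intersection, and take $\mu=m$.

The set in (E1) is directed and bounded above by $x$. If $y\ll x$, then $\bigcap F\subseteq\ua y$ for some nonempty $F\sqsubseteq\chi(x)$, and so $y\le m(F)$. This proves (E1). If $G\subseteq F\cup\chi(m(F))$, then every member of $G$ contains $\bigcap F$, which proves (E2).

A nonempty finite subfamily of $\kr F=\chi(m(F))$ has $m(F)$ in its intersection, so (BC) holds. Finally, $\alpha\omega(F)\setminus\kr F$ consists of the members of $F$ which omit $m(F)$. They form a critical family, so there are at most $\ord\cU$ of them.
\end{proof}

\begin{remark}
Part (2) also shows that consistent representations exist. The canonical context $Rep(D)$ cannot in general serve this purpose, contrary to~\cite[Proposition 3.22(2)]{wang19}. Its selected sets must have a greatest element, so it fails (BC) when $D=\I^2$. We do not use that proposition.
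\end{remark}

\begin{corollary}\label{c:sub}
If $D$ is algebraic, then $\delta(D)=0$. If $E$ is a nonempty closed subsemilattice of $D$, then $\delta(E)\le\delta(D)$.
\end{corollary}
\begin{proof}
In the first case, the sets $\ua c$ with $c$ compact form a Scott subbase of order zero. In the second, the traces on $E$ of a Scott subbase of $D$ form a Scott subbase of $E$. Restriction to $E$ can only increase the infimum of an intersection. So a critical family of traces lifts to a critical family of the same size.
\end{proof}

\subsection{Lower bound theorem}

We now show that iterated boundaries of subbasic sets produce critical families.

\begin{lemma}\label{l:main}
Every Scott subbase $\cU$ of $D$ satisfies $\dim D\le\ord\cU$.
\end{lemma}
\begin{proof}
We may assume that $n=\ord\cU$ is finite. For $\cV\sqsubseteq\cU$, put $N(\cV)=\ua m(\cV)$ if $\bigcap\cV\ne\emptyset$, and $N(\cV)=\emptyset$ otherwise. Define
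\begin{align*}
C(\cV)&=\bigl\{x\in D\bigm| x\in N(\cV\cup\cW)\text{ for all }\cW\sqsubseteq\cU\text{ with }x\in\textstyle\bigcap\cW\bigr\},\\
S(\cV)&=C(\cV)\setminus\textstyle\bigcup\cV.
\end{align*}
The set $C(\cV)$ is the intersection of the closed sets $N(\cV\cup\cW)\cup(D\setminus\bigcap\cW)$. Hence $C(\cV)$ and $S(\cV)$ are closed. They have three properties.
\begin{enumerate}[(a)]
\item $S(\emptyset)=D$, because $\bigcap\cW\subseteq N(\cW)$.
\item If $S(\cV)\ne\emptyset$, then $\cV$ is critical. Indeed, taking $\cW=\emptyset$ shows that $\bigcap\cV\neq\emptyset$ and that every point of $S(\cV)$ lies above $m(\cV)$.
\item For $U\in\cU$, the boundary of $U\cap S(\cV)$ in $S(\cV)$ is contained in $S(\cV\cup\{U\})$. Indeed, replacing $\cW$ by $\cW\cup\{U\}$ shows that $U\cap C(\cV)\subseteq C(\cV\cup\{U\})$. The latter set is closed, so it contains the boundary. The boundary misses both $\bigcup\cV$ and the open set $U$.
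\end{enumerate}

We prove by downward induction on $|\cV|\le n+1$ that
\begin{equation}\label{e:ind}
\dim S(\cV)\le n-|\cV|.
\end{equation}
For $|\cV|=n+1$, this is (b). Let $|\cV|\le n$, and write $S=S(\cV)$ and $k=n-|\cV|$. Let $\mathcal{A}$ be the family of subsets of $S$ whose boundary in $S$ has dimension at most $k-1$. By (D1), $\mathcal{A}$ is a Boolean algebra of sets. It contains $U\cap S$ for every $U\in\cU$: this set is empty if $U\in\cV$, and otherwise (c) and the induction hypothesis apply.

Let $x,y\in S$ with $x\not\le y$. Choose $z\ll x$ with $z\not\le y$, and then $\cW\sqsubseteq\cU$ with $x\in\bigcap\cW\subseteq\ua z$. The set $S\cap\bigcap\cW\in\mathcal{A}$ is a neighbourhood of $x$ in $S$ whose closure omits $y$. Its complement in $S$ is a neighbourhood of $y$ whose closure omits $x$. So every ordered pair of distinct points is separated in this way by a member of $\mathcal{A}$.

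Now let $A,B\subseteq S$ be disjoint and closed. By compactness of $B$ and closure under finite intersections, each point of $A$ has a neighbourhood in $\mathcal{A}$ whose closure misses $B$. By compactness of $A$, a finite union of these is a neighbourhood of $A$. Its boundary is a partition between $A$ and $B$ of dimension at most $k-1$. Thus (D2) gives~\eqref{e:ind}. Taking $\cV=\emptyset$ and using (a) finishes the proof.
\end{proof}

\begin{theorem}[Lower bound theorem]\label{t:lower}
Let $\PP$ be a consistent representation of a bounded complete domain $D$. For every integer $n$ with $1\le n\le\dim D$, there is $F\in\cF$ such that
\[
|F|=n\qquad\text{and}\qquad F\cap\kr F=\emptyset.
\]
In particular, $\delta(D)\ge\dim D$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:main} to the subbase of Proposition~\ref{p:subbase}(1).
\end{proof}

If $a\in\kr F$ is read as ``$F$ entails $a$'', the theorem has a logical form. When every selected set of $n+1$ attributes entails at least one of its own members, the domain has dimension at most $n$.

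The next consequence shows that a class of bounded complete domains of finite consistent defect can be closed under function spaces only if all its members are algebraic. Recall that the Scott-continuous maps on $D$ form a bounded complete domain $[D\to D]$.

\begin{corollary}\label{c:fun}
If a bounded complete domain $D$ is not algebraic, then $\delta([D\to D])=\infty$.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:lawson}(5), $D$ has a component $K$ with more than one point. It is a subsemilattice, because $\set{x\wedge y}{x,y\in K}$ is connected and contains $K$. By Koch's arc theorem~\cite[Section VI-5]{gierz03}, each point of a compact connected semilattice is joined to the least element by a compact connected chain. So $D$ contains such a chain with more than one point.

Given $k\ge1$, choose disjoint nondegenerate closed intervals $J_1<\dots<J_k$ of this chain, and points $d_i\in J_i$. For $y\in D$, let $i(y)$ be the least $i$ with $y\le d_i$, or $k$ if there is none. For $x\in\prod_iJ_i$, the map $f_x(y)=x_{i(y)}$ is Scott-continuous, and $f_x(d_i)=x_i$. Thus $x\mapsto f_x$ is injective. It preserves nonempty infima and directed suprema, so it is continuous. Lemma~\ref{l:faces} gives $\dim[D\to D]\ge k$, and Theorem~\ref{t:lower} applies.
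\end{proof}

\section{Sharpness of the lower bound}

In this section, we show that the bound is attained for locally connected domains of weight less than $\cc$. We then examine the two hypotheses in turn.

\subsection{Locally connected domains}

The attributes will be sets of the form $\{\phi>t\}$, where $\phi$ is a homomorphism into $\I$. As in classical dimension theory, the thresholds $t$ must be put in general position. The meet operation allows us to do so for any number of homomorphisms less than $\cc$.

\begin{definition}
The \emph{capacity} $\cp D$ is the supremum of the integers $k\geq0$ for which there is a homomorphism from $D$ onto $\I^k$ (compare~\cite{hms75}). For a finite set $J$, a subset of $\I^J$ is \emph{thick} if it contains a product $\prod_{j\in J}T_j$ of uncountable sets. For $J=\emptyset$, thick means nonempty.
\end{definition}

\begin{lemma}\label{l:thick}
Let $J$ be finite.
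\begin{enumerate}[(1)]
\item If a homomorphism $\phi:D\to\I^J$ has thick image, then $\cp D\ge|J|$.
\item Let $E$ be a subsemilattice of $\I\times\I^J$ which is not thick. Then the section $E_t=\set{y}{(t,y)\in E}$ is thick for only countably many $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The image is closed, so it contains a product of uncountable closed sets $T_j$. Each $T_j$ carries a nonatomic probability measure. Its distribution function $h_j:\I\to\I$ is continuous and monotone, and maps $T_j$ onto $\I$. Hence $(h_j\circ\phi_j)_{j\in J}$ is a homomorphism onto $\I^J$.

(2) Suppose that $E_t$ contains a product $\prod_jT^t_j$ of uncountable sets for uncountably many $t$. Every uncountable set of reals has a member with uncountably many members below it. So there are rationals $q^t_j$ such that $T^t_j$ has uncountably many points below $q^t_j$ and at least one point above it. On some uncountable set $T$ of these $t$, the vector $q^t$ has a constant value $q$. Choose $t^*\in T$ such that $T\cap[0,t^*)$ is uncountable.

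Let $t\in T\cap[0,t^*)$ and $y\in\prod_j\bigl(T_j^{t^*}\cap[0,q_j)\bigr)$. There is $z\in E_t$ with $z\ge q$, and
\[
(t,y)=(t,z)\wedge(t^*,y)\in E.
\]
Thus $E$ is thick, a contradiction.
\end{proof}

\begin{proposition}\label{p:upper}
If $D$ has weight less than $\cc$, then $\delta(D)\le\cp D$.
\end{proposition}
\begin{proof}
Assume that $n=\cp D$ is finite, and fix a basis of size less than $\cc$. For each pair $a\ll b$ in this basis, we use the usual Urysohn-type construction. By interpolation, choose elements $c_r$, indexed by the dyadic rationals in $\I$, with $c_0=a$, $c_1=b$, and $c_r\ll c_{r'}$ for $r<r'$. Put $\phi(x)=\sup\set{r}{c_r\le x}$, where $\sup\emptyset=0$. The set $\{\phi>t\}$ is the union of the Scott-open sets $\set{x}{c_r\ll x}$ with $r>t$. For $t>0$, we have $\{\phi\ge t\}=\bigcap_{r<t}\ua c_r$. Hence $\phi$ is a homomorphism. Moreover, $\phi(b)=1$ and $\{\phi>0\}\subseteq\ua a$.

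List these homomorphisms as $(\phi_\xi)_{\xi<\kappa}$, where $\kappa<\cc$. For each set $J$ of $n+1$ indices, let $E_J\subseteq\I^J$ be the image of $(\phi_\xi)_{\xi\in J}$. It is a subsemilattice, and it is not thick by Lemma~\ref{l:thick}(1).

We choose $t_\xi\in(0,1)$ by transfinite recursion, keeping the following property: for every $J$, the section of $E_J$ obtained by fixing the coordinates already chosen is not thick. These sections are subsemilattices. At stage $\xi$, each $J$ containing $\xi$ therefore excludes only countably many values, by Lemma~\ref{l:thick}(2). At most $\max(\kappa,\aleph_0)<\cc$ values are excluded in all, so $t_\xi$ can be chosen. The property persists at limit stages because each $J$ is finite. At the end, it says that
\begin{equation}\label{e:generic}
(t_\xi)_{\xi\in J}\notin E_J\qquad\text{whenever }|J|=n+1.
\end{equation}

Put $U_\xi=\{\phi_\xi>t_\xi\}$. If $x$ lies in a Scott-open set $O$, there are basis elements $a\ll b\ll x$ with $a\in O$, and the corresponding set satisfies $x\in U_\xi\subseteq O$. So these sets form a base of the Scott topology. Suppose that $\cV=\set{U_\xi}{\xi\in J}$ is critical, where $|J|=n+1$. For $\xi\in J$, preservation of infima gives $\phi_\xi(m(\cV))\ge t_\xi$, and criticality gives the reverse inequality. This contradicts~\eqref{e:generic}. Hence $\delta(D)\le n$ by Proposition~\ref{p:subbase}.
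\end{proof}

The following lemma is a special case of Lawson's theorem~\cite{lawson72}. We include a proof for covering dimension.

\begin{lemma}\label{l:lc}
If $D$ is locally connected, then $\cp D\le\dim D$.
\end{lemma}
\begin{proof}
Let $\phi:D\to\I^k$ be a surjective homomorphism, where $k\ge1$. For each $i$, consider the compact set on which $\phi_i\le1/2$ and $\phi_j=1$ for all $j\ne i$. It lies in the open set $O_i$ on which $\phi_i<2/3$ and $\phi_j>2/3$ for all $j\ne i$. By local connectedness, it is covered by finitely many continua contained in $O_i$. Since $\phi_i$ takes infinitely many values on it, one of these continua, say $K_i$, has points $p_i,q_i$ with $\phi_i(p_i)\ne\phi_i(q_i)$.

Define $g:\prod_iK_i\to D$ by $g(x)=x_1\wedge\dots\wedge x_k$. The choice of the sets $O_i$ gives $\phi_i(g(x))=\phi_i(x_i)$. So opposite faces have disjoint images, and $\dim D\ge k$ by Lemma~\ref{l:faces}.
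\end{proof}

\begin{theorem}[Dimension theorem]\label{t:equal}
If $D$ is a locally connected bounded complete domain of weight less than $\cc$, then $\delta(D)=\dim D$.
\end{theorem}
\begin{proof}
Theorem~\ref{t:lower}, Proposition~\ref{p:upper} and Lemma~\ref{l:lc} give $\dim D\le\delta(D)\le\cp D\le\dim D$.
\end{proof}

\begin{example}
We have $\delta(\I^n)=n$ and $\delta(\I^{\mathbb{N}})=\infty$. The domain of nonempty closed subintervals of $\I$ under reverse inclusion is isomorphic, through $[a,b]\mapsto(a,1-b)$, to the triangle $\{x+y\le1\}$ in $\I^2$. Its $n$th power, the domain of boxes in $\I^n$, therefore has consistent defect $2n$.
\end{example}

\subsection{Countably based domains}

We next show that, without local connectedness, a positive dimension gives no upper bound on the consistent defect. Members of a subbase need not be filters, so we first need some control over their shape.

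\begin{lemma}\label{l:threshold}
Let $\cU$ be a Scott subbase of $D$ of finite order. Let $b,p_1,\dots,p_k:\I\to D$ be Scott-continuous, with $b$ injective and $p_j(t)\wedge b(1)=b(t)$ for all $j$ and $t$. Then every nonempty open interval $K_0\subseteq(0,1)$ contains a number $s$ for which some $U\in\cU$ satisfies
\[
b(t)\in U\ \text{ for all }t>s,\qquad p_j(s)\notin U\ \text{ for all }j.
\]
\end{lemma}
\begin{proof}
For $U\in\cU$ containing $b(1)$ and for $1\le j\le k$, put
\[
H(U,j)=\set{t\in\I}{p_j(t)\in U,\ b(t)\notin U}.
\]
Fix $t$ and $j$. Any finite family of sets $U$ with $t\in H(U,j)$ is critical, since its intersection contains $p_j(t)$ and $b(1)$, whose meet is $b(t)$. So each $t$ lies in $H(U,j)$ for at most $k\cdot\ord\cU$ pairs $(U,j)$. We can therefore choose a set $R$ of pairs, possibly empty, of greatest size such that some nonempty open interval $K\subseteq K_0$ is contained in $H(U,j)$ for all $(U,j)\in R$.

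Take $s_0<s_1$ in $K$. As $b(s_1)\not\le b(s_0)$, some $U\in\cU$ contains $b(s_1)$ and omits $b(s_0)$. By Scott continuity, there is a greatest $s$ with $b(s)\notin U$, and $s_0\le s<s_1$. No pair $(U,j)$ belongs to $R$, because $s_1\notin H(U,j)$. If $p_j(s)\in U$, then $H(U,j)$ contains an interval $(s-\varepsilon,s)\subseteq K$, again by Scott continuity. We could then add $(U,j)$ to $R$, a contradiction. Hence $p_j(s)\notin U$ for all $j$.
\end{proof}

\begin{lemma}\label{l:pieces}
Let $n\geq1$. If $D$ is a finite union of closed subsemilattices, each isomorphic to a product of at most $n$ chains, then $\cp D\le n$.
\end{lemma}
\begin{proof}
In a product of at most $n$ chains, the meet of a nonempty finite set is the meet of at most $n$ of its members. This property passes to homomorphic images. If a homomorphism maps $D$ onto $\I^k$, the image of one of the pieces has an interior point $c$. For small $\varepsilon>0$, this image contains $c-\varepsilon e_1,\dots,c-\varepsilon e_k$, where $e_i$ are the unit vectors. None of these points can be omitted from their meet, so $k\le n$.
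\end{proof}

\begin{proposition}\label{p:grid}
For every integer $n\ge2$ there is a countably based bounded complete domain $D_n$, homeomorphic to a subset of the real line, with $\dim D_n=1$ and $\delta(D_n)=n$.
\end{proposition}
\begin{proof}
We first construct $D_n$. Choose pairwise disjoint countable dense sets $A_0,\dots,A_n\subseteq(0,1)$. Let $C_i$ be the chain obtained from $\I$ by splitting each point of $A_i$ into two adjacent points. In its order topology, $C_i$ is a Cantor set. Let $\pi_i:C_i\to\I$ be the collapsing map, and put $\sigma_i(t)=\min\pi_i^{-1}(t)$. Then $\pi_i$ is a homomorphism, its lower adjoint $\sigma_i$ is Scott-continuous, and
\begin{equation}\label{e:nogap}
\sigma_i(s)=\inf_{t>s}\sigma_i(t)\qquad\text{for }s\in(0,1)\setminus A_i.
\end{equation}

Let $X$ be the grid $\{1,\dots,n\}^{n+1}$, with coordinates numbered $0,\dots,n$. A \emph{line of direction $i$} is a set of $n$ points of $X$ which differ only in coordinate $i$. The empty set, the singletons and the lines form a family $\Lambda$ closed under intersection. Let $Y_\emptyset$ be a point, let $Y_{\{v\}}=\I$, and let $Y_\ell=C_i^{\ell}$ for a line $\ell$ of direction $i$.

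For $\lambda\supseteq\nu$ in $\Lambda$, define a homomorphism $\rho^\lambda_\nu:Y_\lambda\to Y_\nu$. It is the identity if $\nu=\lambda$, it is constant if $\nu=\emptyset$, and it is $x\mapsto\pi_i(x_v)$ if $\lambda$ is a line of direction $i$ and $\nu=\{v\}$. These maps are compatible with composition. So the topological sum $D_n$ of the spaces $Y_\lambda$ is a compact semilattice under
\[
x\wedge y=\rho^\lambda_{\lambda\cap\nu}(x)\wedge\rho^\nu_{\lambda\cap\nu}(y)\qquad(x\in Y_\lambda,\ y\in Y_\nu).
\]
This is an instance of P{\l}onka's sum construction~\cite{plonka67}. By Proposition~\ref{p:lawson}(2), $D_n$ is a bounded complete domain. As a space, it is the sum of a point, finitely many arcs and finitely many Cantor sets. Hence it embeds in the real line, is countably based, and has dimension one. Lemma~\ref{l:pieces} and Proposition~\ref{p:upper} give $\delta(D_n)\le n$.

For the reverse inequality, let $\cU$ be a Scott subbase of finite order. For $v\in X$, let $b_v(t)$ be the point $t$ of $Y_{\{v\}}$. For a line $\ell$ of direction $i$ through $v$, let $p_{v,\ell}(t)\in Y_\ell$ have coordinate $\sigma_i(t)$ at $v$ and the top of $C_i$ at every other place. Then $p_{v,\ell}(t)\wedge b_v(1)=b_v(t)$. Lemma~\ref{l:threshold} gives $s_v\in(0,1)$ and $U_v\in\cU$ such that
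\[
b_v(t)\in U_v\ \text{ for }t>s_v,\qquad p_{v,\ell}(s_v)\notin U_v\ \text{ for every line }\ell\ni v.
\]

The $n+1$ sets $\set{v\in X}{s_v\in A_i}$ are disjoint, so one of them has at most $n^{n+1}/(n+1)<n^n$ elements. There are $n^n$ disjoint lines of each direction. Hence there are $i$ and a line $\ell$ of direction $i$ with $s_v\notin A_i$ for all $v\in\ell$.

Put $\cV=\set{U_v}{v\in\ell}$. It has $n$ members: for distinct $v,w\in\ell$, the point $p_{v,\ell}(s_v)$ lies above $b_w(1)$, and so belongs to $U_w\setminus U_v$. For small $\varepsilon>0$, the point $(\sigma_i(s_v+\varepsilon))_{v\in\ell}$ of $Y_\ell$ lies above every $b_v(s_v+\varepsilon)$ with $v\in\ell$, and so belongs to $\bigcap\cV$. By~\eqref{e:nogap},
\[
m(\cV)\le(\sigma_i(s_w))_{w\in\ell}\le p_{v,\ell}(s_v)\qquad\text{for each }v\in\ell.
\]
Therefore $\cV$ is critical, and $\ord\cU\ge n$.
\end{proof}

\begin{theorem}\label{t:pairs}
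The pairs $(\dim L,\delta(L))$, where $L$ is a countably based continuous lattice, are exactly $(0,0)$ and the pairs $(k,n)$ with $1\le k\le n\le\infty$.
\end{theorem}
\begin{proof}
No other pair occurs, by Theorem~\ref{t:lower}, Proposition~\ref{p:lawson}(5) and Corollary~\ref{c:sub}. Cubes realize the pairs with equal entries.

Let $1\le k<n$. If $n$ is finite, take the disjoint union of the posets $\I^k$ and $D_n$. If $n=\infty$, take the disjoint union of $\I^k$ and all $D_j$, $j\ge2$. Adjoin a new least element and a new greatest element. Both are compact, and the result $L$ is a countably based continuous lattice in which every summand is a closed subsemilattice. By (D1), $\dim L=k$, and by Corollary~\ref{c:sub}, $\delta(L)\ge n$. For finite $n$, Lemma~\ref{l:pieces} and Proposition~\ref{p:upper} give $\delta(L)\le n$.
\end{proof}

\subsection{Domains of large weight}

We finish by showing that Theorem~\ref{t:equal} fails at weight $\cc$, and that the gap can be infinite at weight $\cc^+$. In a power of $\I$, the point with coordinate $1$ at $r$ and $0$ elsewhere is denoted by $e_r$.

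\begin{theorem}\label{t:continuum}
There is a locally connected bounded complete domain $D$ of weight $\cc$ with $\dim D=2$ and $\delta(D)\ge3$.
\end{theorem}
\begin{proof}
In $\I\times\I\times\I^{(0,\infty)}$, with coordinates $(x,y,z)$, put
\[
B=\I^2\times\{0\},\qquad \Sigma_r=\set{(x,x^r,ue_r)}{x,u\in\I},\qquad D=B\cup\bigcup_{r>0}\Sigma_r.
\]
The set $D$ is defined by the equations $z_r(y-x^r)=0$ and $z_rz_{r'}=0$ for $r\ne r'$, so it is closed. The sets $B$ and $\Sigma_r$ are subsemilattices isomorphic to $\I^2$, and any other meet lies in $B$. Thus $D$ is a bounded complete domain. Its weight is $\cc$, since the ambient cube has weight $\cc$ and the open sets $\{z_r>0\}$ are disjoint.

Keeping $x,y$ and finitely many coordinates $z_r$ projects $D$ onto a finite union of squares. Hence $\dim D=2$ by (D1) and (D4). A point outside $B$ has a neighbourhood which is an open subset of a square. A point of $B$ has basic neighbourhoods obtained by restricting $(x,y)$ to a rectangle and bounding finitely many $z_r$ from above. These are path connected, as $z$ can be shrunk to $0$ within them. So $D$ is locally connected.

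Suppose that $\cU$ is a Scott subbase of order at most two. In any of the squares $B$ and $\Sigma_r$, apply Lemma~\ref{l:threshold} with $b(t)=(t,0)$ and $p_1(t)=(t,1)$. It shows that, for a dense set of $s$, some member of $\cU$ meets that square exactly in $(s,1]\times\I$. The same holds for the other coordinate.

Choose $s,t\in(0,1)$ and $U,V\in\cU$ whose traces on $B$ are $\{x>s\}$ and $\{y>t\}$. Let $r>0$ satisfy $s^r=t$. Choose $u\in(0,1)$ and $W\in\cU$ whose trace on $\Sigma_r$ is $\{z_r>u\}$. The three sets are distinct, since $U\ne V$ and $(1,1,0)\in(U\cap V)\setminus W$. Their intersection contains all points of $\Sigma_r$ with $x>s$ and $z_r>u$. So its infimum is at most $c=(s,t,ue_r)$. As $c\notin W$ and the family is not critical, $c\in U\cup V$. Exchanging $x$ with $y$ and each index with its reciprocal is an automorphism of $D$, so we may assume that $c\in U$.

Since $U$ is Scott-open, there is $s_0\in(0,s)$ such that $(x,x^r,ue_r)\in U$ for all $x>s_0$. Choose $s'\in(s_0,s)$, $t'\in(0,(s')^r)$ and $U',V'\in\cU$ whose traces on $B$ are $\{x>s'\}$ and $\{y>t'\}$. The sets $U,U',V'$ have different traces on $B$. Their intersection contains $(x,x^r,ue_r)$ for all $x>s'$, and $(1,y,0)$ for all $y>t'$. Its infimum is therefore at most $(s',t',0)$, which lies in none of them. This is a critical family of size three, a contradiction.
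\end{proof}

\begin{proposition}\label{p:hedgehog}
There is a locally connected continuous lattice $L$ of weight $\cc^+$ with $\dim L=1$ and $\delta(L)=\infty$.
\end{proposition}
\begin{proof}
Let $\kappa=\cc^+$, let $\mathbf{1}$ be the top of $\I^\kappa$, and put
\[
L=\set{te_\xi}{t\in\I,\ \xi<\kappa}\cup\set{t\mathbf{1}}{t\in\I}.
\]
This is a closed subsemilattice with a greatest element, hence a continuous lattice. Its projections to finitely many coordinates are finite unions of arcs, so $\dim L=1$. The basic neighbourhoods of $0$ are star-shaped, and every other point has a neighbourhood which is an interval. So $L$ is locally connected. A basis must contain a nonzero point of each segment $\da e_\xi$, so the weight is $\kappa$.

A Scott subbase therefore has at least $\kappa$ members other than $\emptyset$ and $L$. Each of them meets the diagonal in a set $\set{t\mathbf{1}}{t>\theta}$ with $\theta\in[0,1)$. Since $\kappa>\cc$, infinitely many have the same $\theta$. Every finite family $\cV$ of these satisfies $m(\cV)\le\theta\mathbf{1}$, and so is critical. Thus every Scott subbase has infinite order.
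\end{proof}

\section{Conclusions and future work}

The kernel operator of Wang, Guo and Li can always be arranged to discard at most one attribute from each selected concept. For consistent representations of a bounded complete domain, its defect cannot be reduced below the Lawson dimension. That value can be reached when the domain is locally connected and has weight less than $\cc$. Without either hypothesis, even a one-dimensional continuous lattice may have infinite consistent defect.

Some questions remain. For a general countably based bounded complete domain we have only $\dim D\le\delta(D)\le\cp D$, and we have no structural description of the case $\delta(D)=\dim D$. Local connectedness is not necessary for it, as the infinite algebraic examples show. We have not determined whether equality holds for all countably based distributive continuous lattices. Finally, Theorem~\ref{t:continuum} and Proposition~\ref{p:hedgehog} leave open whether a finite-dimensional locally connected bounded complete domain of weight exactly $\cc$ can have infinite consistent defect.

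\end{document}
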